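# On the equality of the Held-Karp and base approximate linear programming bounds for the traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of Fukasawa, Barboza and Toriello: for the asymmetric *traveling salesman problem* (TSP) with arbitrary real costs, the base *approximate linear programming* (ALP) bound equals the Held-Karp bound. One linear substitution relates the ALP to the dual of the Held-Karp relaxation and yields both inequalities. The proof needs no flow formulation or projection theorem, and the only result it quotes is linear programming duality.

## 1 Introduction

The asymmetric *traveling salesman problem* (TSP) asks for a cheapest directed Hamiltonian cycle in a complete digraph $(V,A)$. We take $V=\{0\}\cup N$, where $0$ is the *depot* and $N=\{1,\dots,n\}$, $n\ge1$, is the set of cities. The arc costs $c_{ij}$ are arbitrary real numbers. We write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering a vertex set $S$, put $x(F):=\sum_{a\in F}x_a$, and omit the braces around singletons.

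The *Held-Karp bound* $z_{HK}$ [3, 7] is the optimal value of the *linear program* (LP)

$$
\begin{aligned}
\min\ &\sum_{a\in A}c_ax_a\\
\text{s.t. }&x(\delta^+(i))=x(\delta^-(i))=1, && i\in V,\\
&x(\delta^+(S))\ge 1, && \emptyset\ne S\subseteq N,\\
&x\ge0.
\end{aligned}\tag{1}
$$

Toriello [12] obtained a hierarchy of lower bounds by applying *approximate linear programming* (ALP) [10] to the dynamic program for the TSP [1, 6]. He showed that its base member $z^0_{ALP}$ is at least $z_{HK}$ by converting dual solutions of (1) into ALP solutions. The equality $z^0_{ALP}=z_{HK}$ is Theorem 3 of Fukasawa, Barboza and Toriello [4]. It is also stated in an earlier preprint of Toriello [11]. We have seen only the abstract of that preprint, so our comparison of proofs is with [4].

The proof in [4] adds a variable for every ordered triple of cities, dualizes, and identifies the result with the multi-commodity flow relaxation of Claus [2]. It then quotes the theorem that this relaxation projects onto the feasible region of (1); see Padberg and Sung [8]. That theorem is usually derived from max-flow min-cut. We replace this sequence of reductions with two observations:

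i) A linear substitution turns every feasible dual solution of Held-Karp into a feasible ALP solution of the same value.

ii) Every feasible ALP solution arises in this way. A preimage is found by sorting its entries and taking consecutive differences.

The approach in (i) is Toriello's [12], and we prove it here in full. The device in (ii), splitting a potential into nested level sets, is classical. It underlies the duality between shortest paths and cut packings [5, 9] and the usual LP proof of max-flow min-cut. Our contribution is to apply it directly to the ALP variables, so that one arc-by-arc calculation proves both inequalities.

Section 2 states the two LPs that we compare. Section 3 proves the theorem and records its consequence for primal solutions, and Section 4 concludes.

## 2 Preliminaries

### 2.1 The Base Approximate Linear Programming Bound

A state $(i,U)$ of the dynamic program records the current city $i$ and the set $U\subseteq N\setminus i$ of unvisited cities. The base ALP restricts the cost-to-go of this state to the form $\pi_{i,\emptyset}+\sum_{k\in U}\pi_{i,k}$. Writing $y$ for the value of the initial state $(0,N)$, the Bellman inequalities give

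$$\max\ y\tag{2a}$$

$$\text{s.t. }\ y-\pi_{j,\emptyset}-\sum_{k\in N\setminus j}\pi_{j,k}\le c_{0j},\qquad j\in N,\tag{2b}$$

$$\pi_{i,\emptyset}-\pi_{j,\emptyset}+\pi_{i,j}+\sum_{k\in U}(\pi_{i,k}-\pi_{j,k})\le c_{ij},\qquad i,j\in N,\ i\ne j,\ U\subseteq N\setminus\{i,j\},\tag{2c}$$

$$\pi_{i,\emptyset}\le c_{i0},\qquad i\in N.\tag{2d}$$

All variables are unrestricted in sign. This is the program $\mathrm{ALP}_0$ of [4], and $z^0_{ALP}$ denotes its optimal value.

### 2.2 The Held-Karp Dual

A vector $x\ge0$ is feasible for (1) if and only if

$$x(\delta^+(i))-x(\delta^-(i))=0,\qquad i\in N,\tag{3a}$$

$$x(\delta^-(S))\ge1,\qquad \emptyset\neq S\subseteq N,\quad\text{with equality if }|S|\in\{1,n\}.\tag{3b}$$

Indeed, summing (3a) over $i\in S$ gives $x(\delta^+(S))=x(\delta^-(S))$, and the case $S=N$ expresses the degree equations of the depot.

We list the constraint (3b) for $S$ once for each $k\in S$, which does not change the LP, and give that copy the multiplier $w_{k,S}$. Throughout, the indices of $w_{k,S}$ satisfy $k\in S\subseteq N$. Let $u_i$ be the multiplier of (3a), and put $u_0:=0$. For $k\in N$ and $ij\in A$, let

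$$w_k(ij):=\sum_{S:\ k,j\in S,\ i\notin S}w_{k,S}$$

be the total weight that $k$ places on the sets entered by $ij$. The dual is then

$$\max\ \sum_{k,S}w_{k,S}\tag{4a}$$

$$\text{s.t. }\ u_i-u_j+\sum_{k\in N}w_k(ij)\le c_{ij},\qquad ij\in A,\tag{4b}$$

$$w_{k,S}\ge0\qquad\text{whenever }1<|S|<n.\tag{4c}$$

Since (1) is feasible and bounded, LP duality shows that (4) has optimal value $z_{HK}$.

## 3 On the strength of $\mathrm{ALP}_0$

We show that (2) and (4) attain the same objective values.

**Theorem 1** ([4, Theorem 3]). *For every $n\ge1$ and every $c\in\mathbb R^A$, we have $z_{HK}=z^0_{ALP}$.*

*Proof.* Consider the substitution

$$y=\sum_{k,S}w_{k,S},\qquad \pi_{i,\emptyset}=u_i,\qquad \pi_{i,k}=\sum_{S:\ k\in S,\ i\notin S}w_{k,S}\qquad(i\in N,\ k\in N\setminus i).\tag{5}$$

It makes the two objectives equal. Assuming only (5) and (4c), we compare the constraints arc by arc.

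For an arc $i0$, no set $S$ contains $0$, so (2d) and (4b) both read $u_i\le c_{i0}$.

For an arc $0j$, the sum $\sum_{k\in N\setminus j}\pi_{j,k}$ is the total of all $w_{k,S}$ with $j\notin S$. Subtracting it from $y$ leaves $\sum_{k\in N}w_k(0j)$, so (2b) and (4b) coincide.

For an arc $ij$ between cities, $w_i(ij)=0$ and $w_j(ij)=\pi_{i,j}$, so (4b) reads

$$\pi_{i,\emptyset}-\pi_{j,\emptyset}+\pi_{i,j}+\sum_{k\in N\setminus\{i,j\}}w_k(ij)\le c_{ij}.\tag{6}$$

For $k\in N\setminus\{i,j\}$, cancelling the sets that miss both $i$ and $j$ gives

$$\pi_{i,k}-\pi_{j,k}=w_k(ij)-w_k(ji).\tag{7}$$

Both $w_k(ij)$ and $w_k(ji)$ are nonnegative by (4c), because every set they count contains $k$ and exactly one of $i,j$.

*From (4) to (2).* Given a feasible $(u,w)$, define $(y,\pi)$ by (5). By (7) and nonnegativity, for every $U$ the sum in (2c) is at most the sum in (6). Hence $(y,\pi)$ is feasible, and $z_{HK}\le z^0_{ALP}$.

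*From (2) to (4).* Given a feasible $(y,\pi)$, put $u_i:=\pi_{i,\emptyset}$. For each $k\in N$, list the cities as $i_1=k,i_2,\dots,i_n$ so that $\pi_{i_2,k}\le\dots\le\pi_{i_n,k}$. With the convention $\pi_{k,k}:=0$, set

$$w_{k,\{i_1,\dots,i_r\}}:=\pi_{i_{r+1},k}-\pi_{i_r,k},\qquad r=1,\dots,n-1.\tag{8}$$

Set all other weights to zero except $w_{1,N}$, which we choose to make the total weight equal to $y$. The differences in (8) are nonnegative for $r\ge2$, so (4c) holds. The sets in (8) that miss $i_s$ are those with $r<s$, and their weights telescope to $\pi_{i_s,k}$. Since $N$ misses no city, (5) holds as well.

It remains to check (6) for each arc $ij$ between cities. For a fixed $k$, the sets with $w_{k,S}\ne0$ are nested, so $ij$ cannot enter one of them and leave another. Thus $w_k(ij)>0$ implies $w_k(ji)=0$. By (7), inequality (6) is therefore exactly the constraint (2c) for

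$$U=\{k\in N\setminus\{i,j\}:\ w_k(ij)>0\}.$$

Hence $(u,w)$ is feasible, and $z^0_{ALP}\le z_{HK}$. □

The relation between primal solutions discussed in [4] follows. The *relaxed primal* is the LP dual of (2), with nonnegative variables $x_{0j}$, $x^U_{ij}$ and $x_{i0}$ for (2b), (2c) and (2d). Each of its solutions determines a vector $x\in\mathbb R^A$ of the same cost through

$$x_{ij}=\sum_{U\subseteq N\setminus\{i,j\}}x_{ij}^U,\qquad i,j\in N,\ i\ne j.\tag{9}$$

**Corollary 2.** *The map (9) sends the feasible region of the relaxed primal onto the feasible region of (1), and sends optimal solutions to optimal solutions.*

*Proof.* Let $Q$ be the image and $P$ the feasible region of (1). Both are polyhedra that do not depend on $c$. By LP duality and Theorem 1, every linear function has the same minimum over $Q$ as over $P$. A point lying in just one of them could be strictly separated from the other, so $Q=P$. The second claim holds because (9) preserves cost. □

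Table 1 collects the three transformations.

| From | To | Rule |
|---|---|---|
| Held-Karp dual (4) | ALP (2) | substitution (5) |
| ALP (2) | Held-Karp dual (4) | sorting and differencing (8) |
| relaxed primal | Held-Karp (1) | aggregation (9) |

Table 1: Transformations that preserve feasibility and objective value.

## 4 Conclusions

We have proved that the base ALP bound equals the Held-Karp bound for all real costs by exhibiting the ALP's feasible region as a linear image of the Held-Karp dual's. The proof also explains the exponentially many sets $U$ in (2c). Once the variables $\pi_{\cdot,k}$ are written as weights on a chain of sets, the best choice of $U$ for an arc collects the chains that the arc enters.

The conversion from (2) to (4) applies to every feasible solution, requires only $n$ sorts, and produces at most $n(n-1)+1$ nonzero set weights. It relies on the cost-to-go approximation being additive over the unvisited cities. The results of [4] on higher levels of the hierarchy and on branch-cut-and-price bounds are separate statements, which we have not revisited.
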